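\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{myThm}{Theorem}
\newtheorem{myLem}{Lemma}
\newtheorem{myCorollary}{Corollary}
\newcommand{\mypar}[1]{{\bf #1.}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\PS}{PS}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{A Near-Optimal Haar Basis for First-Order Piecewise-Smooth Signals on Every Connected Graph}
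\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can one fixed transform compress a piecewise-smooth graph signal almost as well as a method that is told where the pieces are? We show that it can, on every connected undirected graph with positive weights, when smoothness is measured by the Laplacian quadratic form. We construct an ordering of the $N$ nodes and take the ordinary Haar basis along it. For every set of $s$ boundary edges and every $1\le k<N$, some $O((k+s)\log^5N)$ Haar vectors approximate all signals with squared error at most $O(\log^5N)/\lambda_{k+1}$ times their variation off the boundary. Here $\lambda_{k+1}$ is the $(k+1)$th Laplacian eigenvalue. With $\log^8N$ in place of $\log^5N$, the ordering can be found in expected polynomial time. The bound remains true when boundary edges are counted by effective resistance. In that form it is optimal on each graph, up to logarithmic factors, among all dictionaries of polynomial size. We also determine its limits. For every smoothness order above one, there are graphs on which all orthonormal bases lose a power of $N$. At order one, they all lose a factor of order $\log N/\log\log N$ on the hypercube.
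\end{abstract}

\section{Introduction}
\label{sec:intro}
Measurements on road networks, social networks and meshes often change slowly inside regions and abruptly between them. Signal processing on graphs~\cite{Shuman} seeks transforms that serve such data as wavelets serve time series.

\mypar{Piecewise-smooth graph signals}
Chen, Singh and Kova\v{c}evi\'c~\cite{CSK} formalized this model and looked for a structured, storage-friendly representation that is provably sparse for it. They bisect the graph recursively and obtain a Haar-like basis for piecewise-constant signals. For piecewise-smooth signals they pass to a redundant dictionary of local Fourier vectors. Their sparsity bound for this dictionary holds up to an error tolerance that depends on the spectra of the subgraphs produced by the bisection, and the tolerance is not shown to be small. This leaves open what accuracy is attainable on a general graph, and whether a basis can attain it.

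The two extreme cases are understood. Without boundaries, $k$ graph Fourier vectors give squared error $\x^T\LL\x/\lambda_{k+1}$. Without variation inside the pieces, spanning tree wavelets need polylogarithmically many coefficients per boundary edge~\cite{SKS}. The mixed case does not follow by combining the two. The jump can differ from one boundary edge to the next, so the signal need not be a smooth signal plus a piecewise-constant one. Moreover, cutting a few edges can change all the low-frequency eigenvectors, and one basis has to serve every cut.

\mypar{One ordering for all boundaries}
Let $\LL_{-F}$ be the Laplacian that remains after an edge set $F$ is deleted. We prove that the nodes of every connected, positively weighted graph can be placed on a line so that the following holds with $\kappa=O(\log^5N)$. For every $F$ and every $1\le k<N$, there is a set $\I$ of at most $\kappa(k+|F|)$ Haar vectors whose orthogonal projection $\Pi_\I$ satisfies
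\begin{equation}
\label{eq:intro}
\|\x-\Pi_\I\x\|_2^2\ \le\ \kappa\,\frac{\x^T\LL_{-F}\x}{\lambda_{k+1}}
\qquad\text{for all }\x\in\R^N.
\end{equation}
The ordering depends only on the graph. No assumption is made on degrees, geometry or the range of the weights.

A depth-first ordering has a familiar property: after $F$ is deleted, the line can be cut into $2|F|+1$ or fewer intervals, each inside one connected component~\cite{DFS}. That property describes the kernel of $\LL_{-F}$. Inequality~\eqref{eq:intro} gives the corresponding description of the whole low-frequency spectrum, for all subgraphs at once.

\mypar{Contributions} We prove the following:
\begin{itemize}
\item Inequality~\eqref{eq:intro}, with $|F|$ replaced by the smaller resistance cost of $F$, and its extension to smoothness orders $0<\alpha\le1$; see Theorem~\ref{thm:main} and Corollary~\ref{cor:ps}.
\item A construction in expected polynomial time, for rational weights, with $\kappa=O(\log^8N)$; see Theorem~\ref{thm:separator}.
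\item Lower bounds on each graph that match up to logarithmic factors, for dictionaries of polynomial size and for denoising; see Theorem~\ref{thm:optimal}.
\item Two limits for orthonormal bases on general graphs: a polynomial loss at each order $\alpha>1$, and an almost logarithmic loss at order one; see Theorems~\ref{thm:higher} and~\ref{thm:cube}.
\end{itemize}

\mypar{Outline of the paper}
Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:models} defines the signal classes. Section~\ref{sec:mra} builds the ordering, and Section~\ref{sec:rep} states its guarantees. Section~\ref{sec:limits} gives the two limits, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Background}
\label{sec:background}

\subsection{Graph Signal Processing}
\mypar{Graphs}
Throughout, $G=(\V,\E)$ is a connected undirected graph with $N\ge2$ nodes and edge weights $A_e>0$. We write
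\[
\ell=1+\lceil\log_2N\rceil .
\]
Orient each edge $e=(u,v)$ arbitrarily, and put $\bb_e=\one_{u}-\one_{v}$ and $\nabla_e\x=\bb_e^T\x$. The Laplacian $\LL=\sum_eA_e\bb_e\bb_e^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For $F\subseteq\E$, let $\LL_{-F}=\sum_{e\notin F}A_e\bb_e\bb_e^T$. The \emph{resistance cost} of $F$ is
\[
r(F)=\sum_{e\in F}r_e,\qquad r_e=A_e\,\bb_e^T\LL^{\dagger}\bb_e .
\]
We use three standard facts about electrical networks~\cite{LP}. First, $0<r_e\le1$, so $r(F)\le|F|$. Second, $r(\E)=N-1$. Third, by the maximum principle, the largest and smallest entries of $A_e\LL^\dagger\bb_e$ differ by exactly $r_e$.

\mypar{Graph signals}
A graph signal is a vector $\x\in\R^N$ indexed by $\V$. Given a basis or dictionary, $\err_m(\x)$ is the least \emph{squared} Euclidean error of a combination of at most $m$ atoms. In an orthonormal basis it is attained by keeping the largest coefficients. A median of $\x$ on a set $Q$ is a number $c$ such that $x_v\ge c$ on at least half of $Q$ and $x_v\le c$ on at least half of $Q$. We write $\clip(t)=\min\{1,\max\{0,t\}\}$.

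\subsection{Related Works}
\subsubsection{Partition Trees}
Approximation bounds for tree-based systems are known for H\"older and Besov classes that are themselves defined through partition trees~\cite{GNC,IS,Erb}. Recent constructions add polynomial atoms through local Euclidean embeddings~\cite{EGMQ,EEM}. Reordering the data before a one-dimensional wavelet transform appears in~\cite{REC}. The closest work is~\cite{CSK}, from which we take the problem and the form of the basis.

\subsubsection{Piecewise-Constant Signals}
Sharpnack, Krishnamurthy and Singh~\cite{SKS} introduced spanning tree wavelets. They also showed that a random spanning tree replaces the cut size of a fixed signal by its resistance cost. Depth-first orderings are used for denoising in~\cite{DFS}. Fan and Guan~\cite{FG} found the minimax denoising risk for piecewise-constant signals of given resistance cost. For such signals, these results have smaller logarithmic factors than ours. They do not give the spectral rate $1/\lambda_{k+1}$ for variation inside the pieces.

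\subsubsection{Graph Decompositions}
Our construction borrows several ideas. Cutting recursively and charging the smaller side is the usual analysis of expander decompositions~\cite{KVV}. Keeping a well-connected set inside a larger region follows well-linked decompositions~\cite{CKS}, and a single hierarchy that serves all cuts goes back to R\"acke~\cite{Racke}. Gradual interfaces are familiar from phase-field models~\cite{AT}. Bounding eigenvalues by disjointly supported functions is standard; see~\cite{LOT}. The polynomial-time step adapts the cut-matching game of Khandekar, Rao and Vazirani~\cite{KRV}.

What we add is a scale-dependent interface cost that allows both gradual change and jumps, together with a way to remove cheap jumps by an electrical correction. These tie the size of the hierarchy directly to the spectrum of $\LL$ and avoid the quadratic loss in Cheeger's inequality.

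\section{Graph Signal Models}
\label{sec:models}
As in~\cite{CSK}, a \emph{piece} is a node set that induces a connected subgraph. The \emph{boundary} of a partition of $\V$ into pieces $S_1,\dots,S_C$ is the set $F$ of edges between different pieces. The matrix $\LL_{-F}$ is then block diagonal, with the Laplacians $\LL_{S_c}$ of the pieces as blocks.

\begin{defn}
Let $\alpha>0$, $0\le s\le N-1$ and $R>0$. The class $\PS_\alpha(s,R)$ consists of the signals $\x$ for which some partition into pieces has boundary $F$ with $r(F)\le s$ and
\[
\x^T\LL_{-F}^\alpha\x=\sum_{c=1}^C\x_{S_c}^T\LL_{S_c}^\alpha\x_{S_c}\ \le\ R .
\]
We call $\alpha$ the \emph{smoothness order}.
\end{defn}

The jumps across the boundary are unrestricted. For $\alpha=1$, the last sum is the usual quadratic variation, taken over the edges inside the pieces.

A useful benchmark is an oracle that knows the partition and projects onto the $k$ lowest local Fourier vectors. Its worst squared error over $\{\x:\x^T\LL_{-F}^\alpha\x\le R\}$ is $R/\lambda_{k+1}(\LL_{-F})^\alpha$. Since $\LL_{-F}\preceq\LL$, this is at least $R/\lambda_{k+1}^\alpha$.

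\section{Graph Multiresolution}
\label{sec:mra}
We build the ordering in rounds. A round receives the set $U$ of nodes not yet placed, and places at least half of them.

\subsection{Levels and Cells}
Let $n=|U|\ge8\ell$. For $j\ge0$, put
\[
M_j=4^j,\qquad k_j=\Big\lfloor\frac{n}{8\ell M_j}\Big\rfloor .
\]
Let $J$ be the largest $j$ with $k_j\ge1$. The levels run from $J$ (coarse) to $0$ (fine), and there are at most $\ell$ of them. Let $\mu_j$ be the largest integer power of $2$ not exceeding $\lambda_{k_j+1}$. At level $j$, a difference $t$ across the edge $e$ costs
\begin{equation}
\label{eq:rho}
\rho_{j,e}(t)=\min_{z\in\R}\Big\{\frac{A_e(t-z)^2}{\mu_j}+M_jr_e|z|\Big\}.
\end{equation}
The part $z$ is charged as a jump and the remainder as smooth variation. This is a Huber function. It is even and convex, vanishes at $0$, and has derivative $\min\{2A_et/\mu_j,M_jr_e\}$ for $t\ge0$. Hence $\rho=\rho_{j,e}$ satisfies, for $t,t'\ge0$ and $c\ge1$,
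\begin{equation}
\label{eq:huber}
\rho(ct)\le c^2\rho(t),\qquad \rho(t)+\rho(t')\le\rho(t+t'),\qquad \rho(t)\le t\rho'(t)\le2\rho(t).
\end{equation}
Also $\rho_{j-1,e}\le\rho_{j,e}$, so costs can only fall as the construction proceeds. For $\Omega\subseteq\V$, put
\[
H_j(f;\Omega)=\sum_{e\subseteq\Omega}\rho_{j,e}(\nabla_ef),
\]
where the sum is over the edges with both ends in $\Omega$.

\begin{defn}
A \emph{cell} is a pair $(Q,\Omega)$ with $\Omega\subseteq\V$ and $\emptyset\ne Q\subseteq\Omega\cap U$. We call $Q$ its \emph{core} and $\Omega$ its \emph{region}. A \emph{test signal} is a function $f:\Omega\to[0,1]$ that vanishes on at least half of $Q$. Write $\|f\|_Q^2=\sum_{v\in Q}f_v^2$. The cell is \emph{$\gamma$-solid} at level $j$ when $H_j(f;\Omega)\ge\gamma\|f\|_Q^2$ for every test signal $f$.
\end{defn}

\subsection{Coarse-to-Fine Construction}
Fix $\eta=1/(128\ell)$. A cell that has a test signal of low cost can be split cheaply.

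\begin{myLem}
\label{lem:split}
Let $f$ be a test signal for $(Q,\Omega)$ with $\|f\|_Q>0$ and $H_j(f;\Omega)\le\eta^2\|f\|_Q^2$. There are $g_1,g_2:\Omega\to[0,1]$ with disjoint supports $\Omega_1,\Omega_2$ such that the sets $Q_i=\{v\in Q:g_i(v)=1\}$ are nonempty, $|Q_1|\le|Q|/2$, and
\begin{equation}
\label{eq:split}
H_j(g_1;\Omega)+H_j(g_2;\Omega)+|Q\setminus(Q_1\cup Q_2)|\ \le\ 10\eta|Q_1| .
\end{equation}
\end{myLem}
See Appendix~\ref{app:split} for the proof.

A \emph{separator of quality $\beta\ge1$} is a procedure that takes a cell and a level. It either returns a test signal as in Lemma~\ref{lem:split}, or correctly declares the cell $(\eta^2/\beta)$-solid. If running time is ignored, a separator of quality $1$ exists by definition. Algorithm~\ref{alg:order} turns any separator into an ordering.

\begin{algorithm}[h]
\caption{\label{alg:order}Coarse-to-Fine Node Ordering}
{\bf Input:} the graph $G$ and a separator. \quad {\bf Output:} an ordering of $\V$.

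Start with $U=\V$. While $|U|\ge8\ell$, perform the following round.
\begin{enumerate}
\item Compute the levels for $U$, and start with the single cell $(U,\V)$.
\item For $j=J,J-1,\dots,0$:
\begin{enumerate}
\item Apply the separator at level $j$ to each cell. Whenever it returns a test signal, replace the cell by $(Q_1,\Omega_1)$ and $(Q_2,\Omega_2)$ from Lemma~\ref{lem:split}. Continue until every cell is declared solid.
\item Discard the cells with $|Q|<M_j$. Record the remaining family as $\Cc_j$.
\end{enumerate}
\item Let $U'$ be the union of the cores in $\Cc_0$. Append $U'$ to the ordering so that $Q\cap U'$ is an interval for every recorded core $Q$. Replace $U$ by $U\setminus U'$.
\end{enumerate}
In a last round, append the remaining nodes in any order.
\end{algorithm}

The recorded cores are nested, so Step 3 is possible. Nodes that were placed in earlier rounds may still belong to regions in later rounds.

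\begin{myThm}
\label{thm:hierarchy}
Run Algorithm~\ref{alg:order} with a separator of quality $\beta$. In every round with $|U|\ge8\ell$, the cells of $\Cc_j$ have disjoint regions, have cores of size at least $M_j$, and are $(\eta^2/\beta)$-solid at level $j$. Moreover, $|U'|\ge|U|/2$. In particular, there are at most $\ell$ rounds.
\end{myThm}
See Appendix~\ref{app:hierarchy} for the proof. The main point is that Step 2b discards few nodes.

\subsection{Graph Wavelet Basis Properties}
Given the ordering, halve the line recursively, as evenly as possible, down to single nodes. The \emph{Haar basis} $\W$ consists of $\one/\sqrt N$ and, for each interval with halves $S_1,S_2$, the unit vector proportional to $\one_{S_1}/|S_1|-\one_{S_2}/|S_2|$.

\subsubsection{Efficiency}
The basis is orthonormal, is stored as one permutation, and is applied or inverted in $O(N)$ operations.

\subsubsection{Step signals}
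Two consecutive positions lie together in the supports of at most $\ell-1$ nonconstant Haar vectors. A signal that is constant on each of $p$ intervals partitioning the line therefore has at most $p\ell$ nonzero coefficients.

\subsubsection{Connectivity}
This is the basis of~\cite{CSK}, except that we do not require the two halves to be connected. That requirement has to be dropped. On a star, connected bisection removes one leaf at a time. The indicator of the last leaf then has $N$ nonzero coefficients, although its boundary is a single edge.

\subsection{Graph Partition Algorithm}
\begin{myThm}
\label{thm:separator}
For rational edge weights, there is a randomized separator of quality $\beta=O(\ell^3)$ whose output is always correct. With it, Algorithm~\ref{alg:order} runs in expected time polynomial in the size of the input.
\end{myThm}
See Appendix~\ref{app:separator} for the proof.

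\section{Graph Wavelet Representations}
\label{sec:rep}

\subsection{Approximation for Every Boundary}
We can now state the main result.

\begin{myThm}
\label{thm:main}
Let $G$ be connected with positive weights. Let $\W$ be the Haar basis along the ordering produced with a separator of quality $\beta$, and put $\kappa=2^{23}\beta\ell^5$. For every $F\subseteq\E$ and every integer $1\le k<N$, there is a set $\I\subseteq\W$ such that
\begin{equation}
\label{eq:main}
|\I|\le\kappa\,\big(k+r(F)\big)
\qquad\text{and}\qquad
\Id-\Pi_\I\ \preceq\ \frac{\kappa}{\lambda_{k+1}}\,\LL_{-F}.
\end{equation}
Thus an ordering with $\kappa=O(\log^5N)$ always exists. For rational weights, one with $\kappa=O(\log^8N)$ can be found in expected polynomial time.
\end{myThm}
See Appendix~\ref{app:main} for the proof.

The set $\I$ does not depend on the signal. Each Haar vector has at most three breakpoints, so the matrix inequality also holds for averaging over a partition of the line into at most $3|\I|+1$ intervals. In applications neither $F$ nor $\I$ has to be known, because keeping the $|\I|$ largest coefficients does at least as well.

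\begin{myCorollary}
\label{cor:ps}
Let $0<\alpha\le1$ and $1\le k<N$. In the basis $\W$, every $\x\in\PS_\alpha(s,R)$ satisfies
\[
\err_{\kappa(k+s)}(\x)\ \le\ \kappa^\alpha R/\lambda_{k+1}^\alpha .
\]
\end{myCorollary}
\begin{proof}
The map $t\mapsto t^\alpha$ is operator monotone for $0<\alpha\le1$~\cite{Bhatia}, and it fixes the projection $\Id-\Pi_\I$. Apply it to~\eqref{eq:main}.
\end{proof}

Up to factors of $\kappa$, the basis therefore matches the oracle of Section~\ref{sec:models} at an additive cost of $s$ coefficients. For the piecewise-bandlimited signals of~\cite{CSK}, let $\omega$ be the largest local frequency in use and $F$ the boundary. Then $\x^T\LL_{-F}\x\le\omega\|\x\|_2^2$, and $\kappa(k+r(F))$ coefficients give relative squared error at most $\kappa\omega/\lambda_{k+1}$.

\subsection{Optimality on Every Graph}
Both terms in the budget $k+s$ are needed, whatever the graph.

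\begin{myThm}
\label{thm:optimal}
There is an absolute constant $c>0$ such that the following hold for every connected, positively weighted graph and every $0<\alpha\le1$.
\begin{enumerate}
\item[(a)] Let $1\le k<N$. For any dictionary of $P$ atoms and any integer $1\le m\le c(k+s)/\ln(4P)$, some $\x\in\PS_\alpha(s,R)$ has $\err_m(\x)\ge R/(2\lambda_{k+1}^\alpha)$.
\item[(b)] Suppose that $\x\in\PS_\alpha(s,R)$ is observed with independent $\mathcal N(0,\sigma^2)$ noise at each node. With $\lambda_{N+1}=\infty$, put
\[
\mathcal R=\min_{1\le k\le N}\big\{\sigma^2(k+s)+R/\lambda_{k+1}^\alpha\big\}.
\]
Every estimator has worst-case risk $\sup_\x\mathbb E\|\widehat\x-\x\|_2^2\ge c\mathcal R$. Soft thresholding in $\W$ at level $\sigma\sqrt{2\ln N}$ has worst-case risk $O(\kappa\ell\,\mathcal R)$, without knowledge of $\alpha$, $s$ or $R$.
\end{enumerate}
\end{myThm}
See Appendix~\ref{app:optimal} for the proof.

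\section{Limits of Orthonormal Bases}
\label{sec:limits}
One might hope that a better basis would handle higher smoothness orders, or would remove the logarithms. Neither is possible on all graphs.

\begin{defn}
Let $T,B\ge1$. An orthonormal basis is \emph{$(T,B)$-adapted at order $\alpha$} when
\[
\err_{T(k+|F|)}(\x)\ \le\ B\,\x^T\LL_{-F}^\alpha\x/\lambda_{k+1}^\alpha
\]
for every boundary $F$ of a partition into pieces, every $1\le k<N$ and every $\x$.
\end{defn}

The definition uses $|F|$ rather than $r(F)$, which makes the lower bounds stronger. Our basis is $(\kappa,\kappa)$-adapted at all orders $0<\alpha\le1$.

\begin{myThm}
\label{thm:higher}
For every $\alpha>1$, there are $c_\alpha>0$ and infinitely many connected unweighted graphs on which no orthonormal basis is $(N^{c_\alpha},N^{c_\alpha})$-adapted at order $\alpha$.
\end{myThm}
See Appendix~\ref{app:higher} for the proof. Hence orthonormal bases with polylogarithmic loss exist on all graphs exactly when $\alpha\le1$.

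\begin{myThm}
\label{thm:cube}
Fix $a\ge1$ and let $d$ be sufficiently large. If an orthonormal basis on the hypercube with $N=2^d$ nodes is $(d^a,B)$-adapted at order $1$, then $B\ge c_a\,d/\log d$, where $c_a>0$ depends only on $a$.
\end{myThm}
See Appendix~\ref{app:cube} for the proof. For $F=\emptyset$ the graph Fourier basis has no loss, so this loss is the price of allowing boundaries.

\section{Conclusions and Future Works}
\label{sec:conclusions}
Every connected, positively weighted graph has an ordering along which the Haar basis is optimal, up to logarithmic factors, for piecewise-smooth signals of order at most one. No orthonormal construction extends this to a higher order on all graphs. Our guarantees are asymptotic: the constants are large, and we have not tested the construction numerically. With a polylogarithmic overhead in the number of coefficients, the best error factor on general graphs lies between $\log N/\log\log N$ and $\log^5N$, and its true order remains open. It is also open whether the ordering can be computed in nearly linear time.

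\begin{thebibliography}{99}
\bibitem{Shuman} D.~I. Shuman, S.~K. Narang, P.~Frossard, A.~Ortega, and P.~Vandergheynst, ``The emerging field of signal processing on graphs,'' \emph{IEEE Signal Process. Mag.}, vol.~30, 2013.
\bibitem{CSK} S.~Chen, A.~Singh, and J.~Kova\v{c}evi\'c, ``Multiresolution representations for piecewise-smooth signals on graphs,'' arXiv:1803.02944, 2018.
\bibitem{SKS} J.~Sharpnack, A.~Krishnamurthy, and A.~Singh, ``Detecting activations over graphs using spanning tree wavelet bases,'' in \emph{Proc. AISTATS}, 2013.
\bibitem{DFS} O.~H. Madrid Padilla, J.~Sharpnack, J.~G. Scott, and R.~J. Tibshirani, ``The DFS fused lasso: Linear-time denoising over general graphs,'' arXiv:1608.03384, 2016.
\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge Univ. Press, 2016.
\bibitem{GNC} M.~Gavish, B.~Nadler, and R.~R. Coifman, ``Multiscale wavelets on trees, graphs and high dimensional data,'' in \emph{Proc. ICML}, 2010.
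\bibitem{IS} J.~Irion and N.~Saito, ``Efficient approximation and denoising of graph signals using the multiscale basis dictionaries,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~3, 2017.
\bibitem{Erb} W.~Erb, ``Graph wedgelets: Adaptive data compression on graphs based on binary wedge partitioning trees and geometric wavelets,'' arXiv:2110.08843, 2021.
\bibitem{EGMQ} G.~Elefante, G.~Giacchi, M.~Multerer, and J.~Quizi, ``Bespoke multiresolution analysis of graph signals,'' arXiv:2507.19181, 2025.
\bibitem{EEM} G.~Elefante, W.~Erb, and M.~Multerer, ``$hp$-adaptive trees for graph signal approximation,'' arXiv:2609.11701, 2026.
\bibitem{REC} I.~Ram, M.~Elad, and I.~Cohen, ``Generalized tree-based wavelet transform,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.
\bibitem{FG} Z.~Fan and L.~Guan, ``Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs,'' \emph{Ann. Statist.}, vol.~46, 2018.
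\bibitem{KVV} R.~Kannan, S.~Vempala, and A.~Vetta, ``On clusterings: Good, bad and spectral,'' \emph{J. ACM}, vol.~51, 2004.
\bibitem{CKS} C.~Chekuri, S.~Khanna, and F.~B. Shepherd, ``Multicommodity flow, well-linked terminals, and routing problems,'' in \emph{Proc. STOC}, 2005.
\bibitem{Racke} H.~R\"acke, ``Minimizing congestion in general networks,'' in \emph{Proc. FOCS}, 2002.
\bibitem{AT} L.~Ambrosio and V.~M. Tortorelli, ``Approximation of functionals depending on jumps by elliptic functionals via $\Gamma$-convergence,'' \emph{Comm. Pure Appl. Math.}, vol.~43, 1990.
\bibitem{LOT} J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan, ``Multiway spectral partitioning and higher-order Cheeger inequalities,'' \emph{J. ACM}, vol.~61, 2014.
\bibitem{KRV} R.~Khandekar, S.~Rao, and U.~Vazirani, ``Graph partitioning using single commodity flows,'' \emph{J. ACM}, vol.~56, 2009.
\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
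\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan, ``The polynomial solvability of convex quadratic programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~20, 1980.
\bibitem{Nikishin} E.~M. Nikishin, ``Resonance theorems and superlinear operators,'' \emph{Russian Math. Surveys}, vol.~25, 1970.
\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone, ``Ideal spatial adaptation by wavelet shrinkage,'' \emph{Biometrika}, vol.~81, 1994.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge Univ. Press, 2014.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:split}}
\label{app:split}
Write $H=H_j(\cdot\,;\Omega)$ and $\theta=1-\eta$. For $i\ge0$, put $t_i=\theta^i$ and define the ramp
\[
p_i=\clip\Big(\frac{f-t_{i+1}}{\eta t_i}\Big).
\]
The $i$th candidate split is $g_1=p_i$ and $g_2=1-p_{i+1}$. Its supports $\{f>t_{i+1}\}$ and $\{f<t_{i+1}\}$ are disjoint. Its cores are $Q_1^{(i)}=Q\cap\{f\ge t_i\}$ and $Q_2^{(i)}=Q\cap\{f\le t_{i+2}\}$. Since $f$ is a test signal, $|Q_1^{(i)}|\le|Q|/2$ and $Q_2^{(i)}\ne\emptyset$. We average over $i$ with weights $t_i^2$.

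If $f_v>0$, the largest $t_i$ not exceeding $f_v$ is at least $\theta f_v$. Therefore
\begin{equation}
\label{eq:gain}
\sum_it_i^2|Q_1^{(i)}|\ \ge\ \frac{\theta^2}{1-\theta^2}\|f\|_Q^2 .
\end{equation}
A node $v\in Q$ lies in neither core only if $t_{i+2}<f_v<t_i$. This happens for at most two indices, each with $t_i<f_v/\theta^2$. The weighted number of lost nodes is thus at most $2\theta^{-4}\|f\|_Q^2$.

For an edge $e\subseteq\Omega$, let $d_i$ be the length of the part of $[t_{i+1},t_i]$ lying between the values of $f$ at its ends. Then $|\nabla_ep_i|=d_i/(\eta t_i)$ and $\sum_id_i=|\nabla_ef|$. By~\eqref{eq:huber},
\[
\sum_it_i^2\rho_{j,e}(\nabla_ep_i)\le\eta^{-2}\sum_i\rho_{j,e}(d_i)\le\eta^{-2}\rho_{j,e}(\nabla_ef).
\]
Hence $\sum_it_i^2H(p_i)\le\|f\|_Q^2$ and $\sum_it_i^2H(1-p_{i+1})\le\theta^{-2}\|f\|_Q^2$.

The weighted sum of the left sides of~\eqref{eq:split} is therefore at most $4\theta^{-4}\|f\|_Q^2$. Its ratio to the right side of~\eqref{eq:gain} is at most $8\eta\theta^{-6}\le9\eta$. So some $i$ with $Q_1^{(i)}\ne\emptyset$ satisfies~\eqref{eq:split}. \qed

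\section{Proof of Theorem~\ref{thm:hierarchy}}
\label{app:hierarchy}
Each split replaces a core by two disjoint nonempty subsets, so Step 2a terminates. The stated properties of $\Cc_j$ hold by construction. It remains to show that at most $n/2$ nodes of $U$ are lost in a round.

\mypar{Bumps}
For the analysis, we attach to each cell a \emph{bump} $\varphi:\V\to[0,1]$ that equals $1$ on $Q$ and $0$ outside $\Omega$. The first cell has $\varphi=\one$, of cost zero. At a split, the new bumps are $\varphi_i=\min\{\varphi,g_i\}$ on $\Omega$ and $0$ elsewhere. We claim that
\begin{equation}
\label{eq:bump}
H_j(\varphi_1;\V)+H_j(\varphi_2;\V)\le H_j(\varphi;\V)+H_j(g_1;\Omega)+H_j(g_2;\Omega).
\end{equation}
We check this for each edge $e$.
\begin{itemize}
\item If $e$ has an end outside $\Omega$, at most one $\nabla_e\varphi_i$ is nonzero, and $|\nabla_e\varphi_i|\le|\nabla_e\varphi|$.
\item If $e\subseteq\Omega$ meets at most one of $\Omega_1,\Omega_2$, again at most one $\nabla_e\varphi_i$ is nonzero, and $|\nabla_e\varphi_i|\le\max\{|\nabla_e\varphi|,|\nabla_eg_i|\}$.
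\item If $e$ joins $\Omega_1$ to $\Omega_2$, then $|\nabla_e\varphi_i|\le|\nabla_eg_i|$ for both $i$.
\end{itemize}
This proves~\eqref{eq:bump}.

\mypar{Splits and expensive cells}
Call a cell discarded at level $j$ \emph{expensive} if $H_j(\varphi;\V)\ge|Q|/4$, and \emph{cheap} otherwise. Whenever a node falls in $Q_1$, the size of its core at least halves. The sum of $|Q_1|$ over all splits of the round is therefore at most $n\ell$.

Consider the total cost of the current bumps at the current level. It starts at zero and stays nonnegative. It does not increase when the level drops, and at a split it increases by at most $H_j(g_1;\Omega)+H_j(g_2;\Omega)$. Discarding an expensive cell decreases it by at least $|Q|/4$. By~\eqref{eq:split}, the nodes lost in splits or in expensive cells number at most
\[
4\cdot10\eta\,n\ell=5n/16 .
\]

\mypar{Cheap cells}
Let $(Q,\Omega)$ be a cheap cell at level $j$. Let $z_e$ attain the minimum in~\eqref{eq:rho} for $t=\nabla_e\varphi$. Since $|Q|<M_j$,
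\[
\sum_eA_e(\nabla_e\varphi-z_e)^2<\frac{\mu_j|Q|}4,\qquad \sum_er_e|z_e|<\frac14 .
\]
We remove the jumps $z_e$ with the potential $\y=\sum_ez_eA_e\LL^\dagger\bb_e$. Its entries differ by at most $\sum_er_e|z_e|$, so after adding a constant we may assume $0\le\y\le1/4$. The signal $g=\varphi-\y$ satisfies $\LL g=\sum_eA_e(\nabla_e\varphi-z_e)\bb_e$. Multiplying by $g^T$ and using the Cauchy--Schwarz inequality gives
\[
g^T\LL g\le\sum_eA_e(\nabla_e\varphi-z_e)^2<\mu_j|Q|/4 .
\]
The positive part $\psi=\max\{g,0\}$ vanishes outside $\Omega$ and is at least $3/4$ on $Q$. Taking the positive part does not increase any edge difference, so
\[
\psi^T\LL\psi\le\tfrac49\,\mu_j\|\psi\|_2^2 .
\]

The signals $\psi$ of the cheap cells at level $j$ have disjoint supports, and each edge meets at most two of these supports. Every nonzero vector in their span thus has Rayleigh quotient at most $\frac89\mu_j<\lambda_{k_j+1}$. By the Courant--Fischer theorem, there are at most $k_j$ such cells. Their cores contain at most $k_jM_j\le n/(8\ell)$ nodes.

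Summing over the levels, the total loss is at most $5n/16+n/8<n/2$. \qed

\section{Proof of Theorem~\ref{thm:separator}}
\label{app:separator}
Fix a cell and a level, and drop them from the notation. If $|Q|=1$ the cell is solid, so assume $|Q|\ge2$. Put $\delta=\eta^2/2$ and $\Lambda=2\ell+2$.

\mypar{A matching step}
Let $Q^+,Q^-\subseteq Q$ be disjoint sets of size $\lfloor|Q|/2\rfloor$. We show how to find either a test signal as in Lemma~\ref{lem:split}, or a fractional perfect matching between $Q^+$ and $Q^-$ whose Laplacian $\Gamma$ satisfies
\begin{equation}
\label{eq:matching}
f^T\Gamma f\le4\Lambda H(f)/\delta\qquad\text{for all }f:\Omega\to[0,1].
\end{equation}
Let $\psi$ minimize $H(\psi)-\delta\langle\one_{Q^+}-\one_{Q^-},\psi\rangle$ over $[0,\Lambda]^\Omega$. Truncating $\psi$ to the interval spanned by its values on $Q$ does not increase the objective. We may therefore assume that its extremes are attained on $Q$.

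Suppose first that these extremes are $0$ and $\Lambda$. Let $c$ be a median of $\psi$ on $Q$. Replacing $\psi$ by $\Lambda-\psi$ and swapping $Q^\pm$ if necessary, assume $c\le\Lambda/2$. The counts $n_i=|\{v\in Q:\psi_v>c+i\}|$ satisfy $n_0<2^\ell$ and $n_\ell\ge1$. Hence $n_i\le2n_{i+1}$ for some $0\le i<\ell$.

Then $f=\clip(\psi-c-i)$ is a test signal that equals $1$ at some node of $Q$. Each $\nabla_ef$ lies between $0$ and $\nabla_e\psi$, and $\psi-\epsilon f$ is feasible for $0\le\epsilon\le1$. By~\eqref{eq:huber} and the optimality of $\psi$,
\[
H(f)\le\sum_e\rho_e'(\nabla_e\psi)\nabla_ef\le\delta\langle\one_{Q^+}-\one_{Q^-},f\rangle\le\delta n_i\le\eta^2\|f\|_Q^2 .
\]
In this case we return $f$.

Otherwise a shift of $\psi$ is a minimizer in the interior of the box, so
\[
\sum_{e\subseteq\Omega}\rho_e'(\nabla_e\psi)\bb_e=\delta(\one_{Q^+}-\one_{Q^-}).
\]
This describes a flow that carries $\rho_e'(|\nabla_e\psi|)$ along $e$ in the direction of decreasing $\psi$. It is acyclic, so it decomposes into weighted paths from $Q^+$ to $Q^-$. The path weights divided by $\delta$ define the matching.

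To prove~\eqref{eq:matching}, call an edge of the flow \emph{mild} if $|\nabla_ef|\le|\nabla_e\psi|$, and \emph{steep} otherwise. Along a path from $u$ to $v$ we have $\sum|\nabla_e\psi|\le\Lambda$ and $|f_u-f_v|\le1$. By the Cauchy--Schwarz inequality,
\[
(f_u-f_v)^2\le2\Lambda\sum_{\text{mild}}\frac{|\nabla_ef|^2}{|\nabla_e\psi|}+2\sum_{\text{steep}}|\nabla_ef| .
\]
Summing over the weighted paths multiplies the term of $e$ by $\rho_e'(|\nabla_e\psi|)$. On mild edges we use that $\rho_e'(t)/t$ is nonincreasing, and on steep edges that $\rho_e'$ is nondecreasing. The total is at most $2\Lambda\sum_e|\nabla_ef|\rho_e'(|\nabla_ef|)\le4\Lambda H(f)$, which gives~\eqref{eq:matching}.

\mypar{Combining the matchings}
We follow the strategy of~\cite{KRV}. Let $X_0=\Id-\one\one^T/|Q|$, acting on $\R^Q$. At step $t$, write $X=X_{t-1}$ and let $X_u$ denote its rows. Draw random sign vectors $\xi$ until $y=X\xi$ satisfies
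\[
\|y\|_2^2\ge\tfrac12\|X\|_{\rm F}^2,\qquad (y_u-y_v)^2\le2\ln(24N^2)\|X_u-X_v\|_2^2\quad\text{for all }u,v .
\]
Since $\mathbb E\|y\|_2^4\le3\|X\|_{\rm F}^4$, the first condition has probability at least $1/12$ by the Paley--Zygmund inequality. The second fails with probability at most $1/24$ by Hoeffding's inequality. The expected number of draws is thus at most $24$.

Apply the matching step to the nodes with the $\lfloor|Q|/2\rfloor$ largest and the $\lfloor|Q|/2\rfloor$ smallest values of $y$. Stop if it returns a test signal. Otherwise it returns $\Gamma_t$, and we put $P_t=\Id-\Gamma_t/2$ and $X_t=P_tX_{t-1}$. Note that $0\preceq P_t\preceq\Id$.

The vector $y$ has mean zero, and matched nodes lie on opposite sides of a median $c$ of $y$. Hence $y^T\Gamma_ty\ge\|y-c\one\|_2^2\ge\|y\|_2^2$, and
\[
\|X_{t-1}\|_{\rm F}^2-\|X_t\|_{\rm F}^2\ge\tfrac12\operatorname{tr}(X^T\Gamma_tX)\ge\frac{\|X_{t-1}\|_{\rm F}^2}{8\ln(24N^2)} .
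\]
After $T=O(\ell^2)$ steps we have $\|X_T\|_{\rm F}\le1/2$, and we declare the cell solid.

To justify this, let $f$ be a test signal, and let $g_0$ be its restriction to $Q$ minus its mean on $Q$. Since $f$ vanishes on half of $Q$, we have $\|f\|_Q^2\le2\|g_0\|_2^2$. Put $g_t=P_tg_{t-1}$, so that $\|g_T\|_2\le\|g_0\|_2/2$. Using the Cauchy--Schwarz inequality, the bound $\Id-P_t\preceq\Id-P_t^2$, and~\eqref{eq:matching},
\begin{align*}
\tfrac12\|g_0\|_2^2&\le\sum_tg_0^T(\Id-P_t)g_{t-1}
\le\Big(\sum_t\tfrac12f^T\Gamma_tf\Big)^{1/2}\Big(\sum_t\big(\|g_{t-1}\|_2^2-\|g_t\|_2^2\big)\Big)^{1/2}\\
&\le\big(2T\Lambda H(f)/\delta\big)^{1/2}\|g_0\|_2 .
\end{align*}
Thus $\|f\|_Q^2\le32T\Lambda H(f)/\eta^2$, and the quality is $\beta=32T\Lambda=O(\ell^3)$.

\mypar{Running time}
The numbers $r_e$ and $\mu_j$ are rational and are computed exactly by linear algebra. With the variables $z_e$ of~\eqref{eq:rho}, each matching step is a convex quadratic program, which is solvable exactly in polynomial time~\cite{KTK}. A round makes $O(N\ell)$ calls to the separator.

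Finally, a returned test signal has $\|f\|_Q\ge1$. In Appendix~\ref{app:split}, the indices with $t_i^2<1/(100N)$ then contribute less than $2\%$ of the right side of~\eqref{eq:gain}. Since $9/0.98<10$, one of the other $O(\ell^2)$ indices satisfies~\eqref{eq:split}, and we can try them all. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We first bound the coefficients of each signal separately. We then pass to one index set for all signals.

\begin{myLem}
\label{lem:truncated}
Let $\kappa_0=2^{20}\beta\ell^5$. For all $F\subseteq\E$, $1\le k<N$ and $\x\in\R^N$,
\[
\sum_{\w\in\W}\min\{\langle\x,\w\rangle^2,1\}\ \le\ \kappa_0\Big(k+r(F)+\frac{\x^T\LL_{-F}\x}{\lambda_{k+1}}\Big).
\]
\end{myLem}
\begin{proof}
Put $\gamma=\eta^2/\beta$ and $\tau=r(F)+\x^T\LL_{-F}\x/\lambda_{k+1}$. On the nodes placed in one round, we construct a step signal with at most $64\ell k+32\ell\tau/\gamma$ intervals and squared distance at most $32\ell\tau/\gamma$ from $\x$.

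If $n<8\ell k$, we use single nodes as intervals. This covers the last round. Otherwise, let $i$ be the largest level with $k_i\ge k$. Then $|\Cc_i|\le n/M_i<32\ell k$, and $\mu_j\ge\lambda_{k+1}/2$ for all $j\le i$.

\mypar{Deviations within cores}
Let $h_j=2^{-j}=M_j^{-1/2}$. For each core $Q$ of $\Cc_j$, let $c_Q$ be a median of $\x$ on $Q$. Define
\[
D_j=\sum_{(Q,\Omega)\in\Cc_j}\ \sum_{v\in Q}\min\{(x_v-c_Q)^2,h_j^2\}.
\]
The functions $f^\pm=\clip(\pm(\x-c_Q)/h_j)$ on $\Omega$ are test signals, and the inner sum equals $h_j^2(\|f^+\|_Q^2+\|f^-\|_Q^2)$.

On an edge $e\notin F$, taking $z=0$ in~\eqref{eq:rho} bounds the combined cost of $f^+$ and $f^-$ by $M_jA_e(\nabla_e\x)^2/\mu_j$. On an edge $e\in F$, taking $z=t$ bounds it by $2M_jr_e$. The cells are $\gamma$-solid and their regions are disjoint, so
\begin{equation}
\label{eq:Dj}
D_j\le2\tau/\gamma\qquad(0\le j\le i).
\end{equation}

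\mypar{The step signal}
We assign a value $y_Q$ to each core, from level $i$ down to level $0$; cores at different levels are treated as distinct. At level $i$, we \emph{mark} every core and set $y_Q=c_Q$. Let $Q$ be a core at level $j<i$ with parent $Q^*$. If $|c_Q-y_{Q^*}|\le h_j$, set $y_Q=y_{Q^*}$. Otherwise mark $Q$ and set $y_Q=c_Q$. In all cases,
\begin{equation}
\label{eq:invariant}
|c_Q-y_Q|\le h_j .
\end{equation}
Finally, let $v\in U'$ have core $Q$ at level $0$. If $|x_v-y_Q|\le2$, set $y_v=y_Q$. Otherwise mark $\{v\}$ and set $y_v=x_v$.

Each marked set meets $U'$ in an interval, and $\y$ changes value only at the ends of these intervals. So the number of intervals of $\y$ is at most twice the number of marks.

\mypar{The number of marks}
Let $Q$ be marked at level $j<i$. By~\eqref{eq:invariant} for its parent, $|c_Q-c_{Q^*}|>h_j-h_{j+1}=h_{j+1}$. Since $c_Q$ is a median, at least $M_j/2$ nodes of $Q$ have $|x_v-c_{Q^*}|\ge h_{j+1}$. They contribute at least $M_jh_{j+1}^2/2=1/8$ to $D_{j+1}$. Similarly, a marked node contributes $1$ to $D_0$. Cores at one level are disjoint, so there are at most $32\ell k+8\sum_{j\le i}D_j$ marks.

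\mypar{The error}
Let $v\in U'$ be unmarked, and put $d=|x_v-y_v|\le2$. Let $Q_j$ be its core at level $j$, and let $a$ be the lowest level at which this core is marked. Then $y_{Q_j}=y_v$ for all $j\le a$, and $y_v=c_{Q_a}$.

If $d\le2h_a$, then $v$ contributes at least $d^2/4$ to $D_a$. Otherwise $2h_j<d\le4h_j$ for some $1\le j\le a$. By~\eqref{eq:invariant}, $|x_v-c_{Q_j}|\ge d-h_j>h_j$, so $v$ contributes $h_j^2\ge d^2/16$ to $D_j$. The squared error is thus at most $16\sum_{j\le i}D_j$. With~\eqref{eq:Dj}, this proves both claims for one round.

\mypar{All rounds}
Joining the rounds gives a step signal $\y$ with $p\le64\ell^2k+32\ell^2\tau/\gamma$ intervals and $\|\x-\y\|_2^2\le32\ell^2\tau/\gamma$. It has at most $p\ell$ nonzero Haar coefficients. Hence
\[
\sum_{\w}\min\{\langle\x,\w\rangle^2,1\}\le p\ell+\|\x-\y\|_2^2\le64\ell^3(k+\tau)/\gamma=\kappa_0(k+\tau).\qedhere
\]
\end{proof}

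The next lemma uses exhaustion and randomization in the manner of Nikishin's factorization theorem~\cite{Nikishin}.

\begin{myLem}
\label{lem:linear}
Let $\W$ be an orthonormal basis, $\Phi$ a positive semidefinite matrix, and $q,\kappa_0>0$. Suppose that $\sum_\w\min\{\langle\x,\w\rangle^2,1\}\le\kappa_0(q+\x^T\Phi\x)$ for all $\x$. Then some $\I\subseteq\W$ satisfies $|\I|\le8\kappa_0q$ and $\Id-\Pi_\I\preceq8\kappa_0\Phi$.
\end{myLem}
\begin{proof}
Give each $\w$ a load $s_\w\in[0,1]$, initially zero, and let $\I$ be the set of vectors of load $1$. Suppose that some $\x$ has $\|\x-\Pi_\I\x\|_2^2>8\kappa_0\x^T\Phi\x$. We add $\langle\x,\w\rangle^2$ to the load of each $\w\notin\I$, after scaling $\x$ so that the largest of these new loads is exactly $1$. Each step enlarges $\I$, so the process stops. At that point $\Id-\Pi_\I\preceq8\kappa_0\Phi$.

Let $\x_1,\x_2,\dots$ be the scaled signals that were used, and let $S=\sum_\w s_\w$. Then $|\I|\le S$ and $\sum_t\x_t^T\Phi\x_t\le S/(8\kappa_0)$. Put $\x=\sum_t\xi_t\x_t$, with independent standard Gaussians $\xi_t$. Each $\langle\x,\w\rangle$ is a centered Gaussian of variance at least $s_\w$, so its square is at least $s_\w$ with probability at least $1/4$. Taking expectations in the hypothesis gives $S/4\le\kappa_0q+S/8$. Hence $|\I|\le S\le8\kappa_0q$.
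\end{proof}

Theorem~\ref{thm:main} follows from the two lemmas with $\Phi=\LL_{-F}/\lambda_{k+1}$ and $q=k+r(F)$. The two values of $\kappa$ come from $\beta=1$ and from Theorem~\ref{thm:separator}. \qed

\section{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}
The class $\PS_\alpha(s,R)$ contains two simple sets. The first is the ball of squared radius $R/\lambda_{k+1}^\alpha$ in the span of the first $k+1$ eigenvectors of $\LL$.

The second is a coordinate subspace of dimension $\lfloor s/4\rfloor$; sparse signals are used in the same way in~\cite{FG}. Indeed, $\sum_v\sum_{e\ni v}r_e=2(N-1)$, so at least $N/2$ nodes have $\sum_{e\ni v}r_e\le4$. Make $\lfloor s/4\rfloor$ of them singleton pieces, and take the components of the rest as the other pieces. Every signal supported on the chosen nodes then lies in the class.

\mypar{Part (a)}
Let $g$ be a standard Gaussian vector in a subspace of dimension $d\ge24m\ln(4P)$. With probability at least $1/2$, we have $\|g\|_2^2\ge d/2$. There are at most $P^m$ nonzero spans of at most $m$ atoms. By Gaussian concentration and a union bound, with probability at least $3/4$ the projection of $g$ on each of them has norm at most
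\[
\sqrt m+\sqrt{2m\ln(4P)}\le\sqrt d/2 .
\]
So the subspace contains a nonzero $g$ with $\err_m(g)\ge\|g\|_2^2/2$. If $c$ is small enough, one of the two sets above has dimension at least $24m\ln(4P)$. Scaling $g$ to squared norm $R/\lambda_{k+1}^\alpha$ proves (a).

\mypar{Part (b)}
The coordinate subspace forces a risk of at least $\sigma^2\lfloor s/4\rfloor$. Let $k\ge1$ be the largest index with $\sigma^2k\lambda_k^\alpha\le R$. The class contains all combinations of the first $k$ eigenvectors with coefficients $\pm\sigma$. Under independent uniform signs, the Bayes risk is an absolute positive constant times $\sigma^2k$. Since $R/\lambda_{k+1}^\alpha\le\sigma^2(k+1)$, the lower bound follows.

By the oracle inequality of Donoho and Johnstone~\cite{DJ}, soft thresholding has risk at most
\[
(2\ln N+1)\Big(\sigma^2+\sum_\w\min\{\langle\x,\w\rangle^2,\sigma^2\}\Big).
\]
The sum is at most $\sigma^2m+\err_m(\x)$ for every $m$. Apply Corollary~\ref{cor:ps} when $k<N$, and take $m=N$ when $k=N$. \qed

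\section{Proof of Theorem~\ref{thm:higher}}
\label{app:higher}
We may assume $1<\alpha\le2$. Indeed, for $\alpha>2$, split $\x$ according to the spectrum of $\LL_{-F}$ at $\lambda_{k+1}$, approximate the low part and drop the high part. This shows that a $(T,B)$-adapted basis at order $\alpha$ is $(T,2B)$-adapted at order $2$.

The idea is to let a small boundary steer a weak current through any chosen row of a Hadamard matrix.

\mypar{The graph}
Let $D=2^t$ be large. Let $\Theta$ be the $D\times D$ Sylvester--Hadamard matrix, whose first row and column consist of ones. Take a complete binary tree of depth $t$ with root $o$, and add the following:
\begin{itemize}
\item \emph{selectors} $s_1,\dots,s_D$, with $s_i$ adjacent to the $i$th leaf of the tree;
\item \emph{junctions} $v_1,\dots,v_D$, all adjacent to a new node $o'$;
\item a path of $4D$ edges from $s_i$ to $v_j$ whenever $\Theta_{ij}=1$;
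\item a pendant path $Y_j$ of $D^7$ new nodes at each $v_j$;
\item $M=\lceil D^{33/(\alpha-1)}\rceil$ pendant nodes at $o$, and $M$ more at $o'$.
\end{itemize}
Call the last $2M$ nodes \emph{outer} and the others \emph{inner}. There are $n_0=O(D^8)$ inner nodes, and they induce a connected graph. A signal that vanishes at $o$ and $o'$ therefore has Rayleigh quotient at least $n_0^{-2}$. Hence $\lambda_3\ge n_0^{-2}$.

\mypar{The signals}
Fix $i\ne1$, and consider the tree path from $o$ to the $i$th leaf. Make the sibling of each of its non-root nodes a singleton piece. The remaining nodes form one piece, and the boundary has $|F|\le3t$.

Let $\x$ vanish on the singletons. Set $x_o=1$ and $x_{o'}=0$, and let $\x$ be harmonic for $\LL_{-F}$ at the other inner nodes. Let $\iota\le1/2$ be the resulting current from $o$ to $o'$. Give the outer nodes at $o$ the value $1+\iota/M$, and those at $o'$ the value $-\iota/M$.

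Then $\LL_{-F}\x$ equals $\pm\iota/M$ on the outer nodes and zero elsewhere. So $\x^T\LL_{-F}\x\le1$ and $\x^T\LL_{-F}^2\x\le1/M$. By H\"older's inequality,
\begin{equation}
\label{eq:verysmooth}
\x^T\LL_{-F}^\alpha\x/\lambda_3^\alpha\le M^{1-\alpha}n_0^4=O(1/D).
\end{equation}

Let $p=x_{s_i}$ and $\theta=\max_jx_{v_j}$. The current reaches $s_i$ through $t+1$ edges and leaves through $D/2$ paths. Thus $(1-p)/(t+1)\le p/8$, which gives $p\ge1/D$. In the large piece, the junctions separate the other selectors from $o$ and $o'$, so those selectors have values in $[0,\theta]$. The signal equals $x_{v_j}$ on $Y_j$, and harmonicity at $v_j$ reads
\[
4D\,x_{v_j}=\sum_{i':\,\Theta_{i'j}=1}(x_{s_{i'}}-x_{v_j}).
\]
At a maximizing junction this gives $4D\theta\le p$. For every $j$, it then shows that $4Dx_{v_j}$ is within $D\theta\le p/4$ of $p(1+\Theta_{ij})/2$. Row $i$ is balanced, so
\[
\sum_j\Theta_{ij}x_{v_j}\ge p/16 .
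\]

Define the orthonormal families $\uu_j=D^{-7/2}\one_{Y_j}$ and $\qq_i=D^{-1/2}\sum_j\Theta_{ij}\uu_j$. Let $Z$ consist of $o$ and its outer neighbors. Put $\z=\x-\one_Z$ and $\nu=pD^3/4\ge D^2/4$. The part of $\z$ on $\bigcup_jY_j$ has norm at most $\nu$, and the rest has squared norm $O(D^3)$. For large $D$, we conclude that
\begin{equation}
\label{eq:corr}
\|\z\|_2\le2\nu,\qquad\langle\z,\qq_i\rangle\ge\nu/4 .
\end{equation}

\mypar{The contradiction}
Suppose that an orthonormal basis is $(D^{1/4},D^{1/4})$-adapted at order $\alpha$, and put $m=D^{1/4}(2+3t)$. The signals $\one_Z$ and $\uu_j$ are piecewise constant with at most two boundary edges. Each therefore has at most $m$ nonzero coefficients.

By~\eqref{eq:verysmooth} with $k=2$, we have $\err_m(\x)\le1$ for large $D$. So $\z$ is within distance $1$ of a combination $\z'$ of at most $2m$ basis vectors. By~\eqref{eq:corr}, $\|\z'\|_2\le3\nu$ and $\langle\z',\qq_i\rangle\ge\nu/8$. Hence, for each $i\ne1$, some basis vector $\w$ satisfies
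\begin{equation}
\label{eq:serve}
\langle\w,\qq_i\rangle^2\ge\epsilon,\qquad\epsilon=1/(1152m).
\end{equation}

Let $n(\w)$ be the number of $j$ with $\langle\w,\uu_j\rangle\ne0$. Then $\sum_\w n(\w)\le mD$. The Cauchy--Schwarz and Bessel inequalities give $\langle\w,\qq_i\rangle^2\le n(\w)/D$. So at most $m/\epsilon$ basis vectors can occur in~\eqref{eq:serve}. By Bessel's inequality, each occurs for at most $1/\epsilon$ values of $i$. Therefore
\[
D-1\le m/\epsilon^2=O(D^{3/4}\log^3D),
\]
which is false for large $D$. Since $N=O(D^{33/(\alpha-1)})$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:cube}}
\label{app:cube}
The indicator of a node is piecewise constant with $d$ boundary edges. It therefore has at most $T'=d^a(d+1)$ nonzero coefficients. Writing $\pi_\w$ for the fraction of nodes in the support of $\w$, we obtain
\[
\sum_\w\pi_\w\le T' .
\]

The Walsh functions of degree $j$ are eigenvectors of $\LL$ with eigenvalue $2j$, and there are $\binom dj$ of them. Put $j=\lceil\log_2T'\rceil+1$ and $k=\lfloor N^{1/16}\rfloor$. By the entropy bound for binomial sums, $\lambda_{k+1}\ge c_0d$ for an absolute constant $c_0>0$.

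Suppose that $B\le c_0d/(8j)$. Taking $F=\emptyset$, each normalized Walsh function of degree $j$ then has at least $3/4$ of its squared norm on at most $d^ak$ basis vectors. Let $\I$ be the union of these sets. For large $d$ we have $|\I|\le d^ak\binom dj\le2^{d/8}$. If $P_j$ denotes the projection onto degree $j$, then
\begin{equation}
\label{eq:walsh}
\sum_{\w\in\I}\|P_j\w\|_2^2\ge\frac34\binom dj .
\end{equation}

The hypercontractive inequality~\cite[Ch.~9]{OD} states that $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $f$ of degree $j$ and $q\ge2$, under the uniform probability measure. By H\"older's inequality, such an $f$ has at most a fraction $q^j\pi^{1-2/q}$ of its squared norm on a set of density $\pi$. Hence $\|P_j\w\|_2^2\le q^j\pi_\w^{1-2/q}$. Take $q=d/(4j)$, which is at least $2$ for large $d$. One more use of H\"older's inequality gives
\[
\sum_{\w\in\I}\|P_j\w\|_2^2\le q^j\,T'\,|\I|^{2/q}\le T'\,2^{-j}\Big(\frac dj\Big)^j\le\frac12\binom dj .
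\]
This contradicts~\eqref{eq:walsh}. Thus $B>c_0d/(8j)$, and $j=O(a\log d)$. \qed

\end{document}
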